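# Mixing with the Training Set: Linear Regions Govern the Generalization of Data Interpolating Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Interpolating Prediction (DIP) classifies an input by averaging a network over mixtures of that input with the training samples. The classifier therefore contains its own training set, and generalization bounds for a fixed hypothesis class do not apply to it. We ask how many samples are needed before its training error predicts its test error. For ReLU networks, the answer is the number of linear regions, which can be exponentially larger than the VC dimension even with one hidden layer. For a fixed network, we determine the worst-case generalization gap at every number of Monte Carlo draws. For trained networks, we prove a bound with no restriction on the weights and show that the number of trainable parameters multiplies the number of regions. With a smooth activation, three hidden units already rule out any distribution-free guarantee for exact DIP.

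## 1 Introduction

Mixup (Zhang et al., 2018) trains a network on convex combinations of samples and tests it on clean ones. To remove this mismatch, Shimada et al. (2019) proposed DIP, which also mixes each test input with training samples and averages the outputs. They bounded the empirical Rademacher complexity of the resulting class and concluded that mixing reduces the generalization gap. Later analyses of Mixup (Zhang et al., 2021; Carratino et al., 2022; Chidambaram et al., 2022) evaluate the network at a single clean or rescaled input, while Pang et al. (2020) use test-time mixing for robustness.

However, one difference between training and test inputs remains in DIP: a training input can be mixed with itself. A network can detect this event. In fact, a single network with $O(\log n)$ units, chosen before the $n$ samples are drawn, can have training error $0$ and test error at least $1-1/n$ under DIP (Proposition 2). A class with one element has Rademacher complexity zero, so this complexity alone cannot control the gap.

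General tools for sample-dependent classes do not settle the problem. Hypothesis set stability (Foster et al., 2019) applies to bounded outputs and Lipschitz losses, but replacing one sample can change the misclassification loss by one. Double-sample bounds (Gat, 2001; Cannon et al., 2002) require control of the union of the classes over all possible training subsets. DIP also resembles a kernel rule, but the classical results (Devroye and Wagner, 1979; Devroye et al., 1996) concern special kernels and partitions. To our knowledge, no distribution-free bound on the misclassification gap of DIP is known.

In this paper, we show that the relevant capacity is the number $R$ of linear regions of the network. For a fixed network, the gap is $O(\sqrt{R/n})$, and we construct networks of every depth that attain this rate. We then extend the upper bound to trained networks by conditioning separately on the complement of each region. Furthermore, we find that Monte Carlo approximation protects against this effect: with $S$ draws, reusing the training set costs at most $S/n$.

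## 2 Generalization of Data Interpolating Prediction

### 2.1 Problem Setting

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ be i.i.d. samples from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. Let $p(\lambda)$ be any density on $[0,1]$, and write $\psi(\mathbf x,\mathbf x',\lambda)=\lambda\mathbf x+(1-\lambda)\mathbf x'$. For a locally bounded Borel function $h:\mathbb R^d\to\mathbb R$, exact DIP and its Monte Carlo version are

$$
f_\infty(\mathbf x)=\frac1n\sum_{j=1}^n\mathbb E_\lambda\, h(\psi(\mathbf x,\mathbf x_j,\lambda)),\qquad
f_S(\mathbf x)=\frac1S\sum_{t=1}^S h(\psi(\mathbf x,\mathbf x_{J_t},\lambda_t)).
$$

The indices $J_t$ are uniform on $\{1,\dots,n\}$, $\lambda_t\sim p$, and all draws are independent. Here $S$ counts the draws used for prediction. Shimada et al. (2019) use $S=500$ and $p=\mathrm{Beta}(\alpha+1,\alpha)$ with $\alpha\in\{1,2\}$.

We predict $+1$ when the output is positive and $-1$ otherwise, and denote the misclassification loss by $\ell$. The generalization gap is

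$$
\Delta_S(h)=\mathbb E_{J,\lambda}\Big[\mathbb E_{(\mathbf x,y)\sim P}\,\ell(f_S(\mathbf x),y)-\frac1n\sum_{i=1}^n\ell(f_S(\mathbf x_i),y_i)\Big].
$$

It is a function of the sample, and $\mathbb E\Delta_S(h)$ is its mean. Throughout, $S\in\mathbb N\cup\{\infty\}$, $s=\min\{S,n\}$, $\sigma(u)=\max\{u,0\}$, and $C$ denotes absolute constants.

An *activation region* of a ReLU network is the set of inputs at which exactly a specified set of hidden units has positive pre-activation. These regions are convex and partition $\mathbb R^d$, and the network is affine on each. Counting hyperplane arrangements layer by layer shows that $L$ hidden layers of width $w\ge d$ give at most $(ew/d)^{dL}$ regions (see Serra et al., 2018).

### 2.2 Generalization Bound via Linear Regions

We first consider a function $h$ chosen independently of the sample. Without DIP, its expected gap would be zero.

**Theorem 1.** *Every $h$ satisfies $|\mathbb E\Delta_S(h)|\le s/n$. Suppose that $h$ is affine on each of $R$ disjoint convex Borel sets whose union contains $\mathbf x$ almost surely. Then*

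$$
|\mathbb E\Delta_S(h)|\le\frac1n\min\{s,\,3\sqrt{sR}\}.
$$

*Both bounds hold for $\mathbb E|\Delta_S(h)|$ after adding $1/(2\sqrt n)$.*

The proof is given in Appendix A. Note that $f_S$ need not be affine on a region. The proof uses a weaker fact: on a given region, the positions of the training points inside that region affect $f_S$ only through an additive constant.

The next theorem shows that the dependence on the number of regions is necessary.

**Theorem 2.** *Let $d,L\ge1$ and $w\ge8d$. For every $n$ and $S$, there are a ReLU network $h$ on $\mathbb R^d$ with $L$ hidden layers of width at most $w$ and a distribution $P$ such that*

$$
\mathbb E\Delta_S(h)\ge\frac1{25n}\min\Big\{s,\ \sqrt{s\,\lfloor w/(4d)\rfloor^{dL}}\Big\}.
$$

In Appendix B, we prove this by making DIP compute a histogram of its training set. For fixed $d$ and $L$, Theorems 1 and 2 match up to a constant factor, simultaneously in $w$, $S$ and $n$ (see Table 1).

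### 2.3 Fixed or Trained

Now let $h_\theta$ be a ReLU network with $L$ hidden layers of width at most $w$. The vector $\theta\in\mathbb R^W$ lists the trainable weights and biases, and any others are frozen. When $S=\infty$, we assume that $p$ is a polynomial of degree $\kappa$. This covers $\mathrm{Beta}(\alpha+1,\alpha)$ for every integer $\alpha\ge1$. Define

$$
V=\begin{cases}WL\log(2nwLS)&(S<\infty),\\ WL^2\log(2nw(\kappa+1))&(S=\infty).\end{cases}
$$

**Theorem 3.** *Suppose that, for every $\theta$, at most $R$ activation regions of $h_\theta$ meet the support of $\mathbf x$. Then*

$$
\mathbb E\sup_\theta|\Delta_S(h_\theta)|\le C\sqrt{\frac Vn}+\frac1n\min\{s,\ C\sqrt{sRV}\}.
$$

The proof is given in Appendix C. Since the bound is uniform in $\theta$, it applies to every training method, including label-mixing and label-preserving training. Combining it with Theorem 2 gives the following.

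**Corollary 1.** *Suppose that all parameters are trainable, $w\ge8d$, $p$ is a fixed polynomial, and $0<\varepsilon<1/25$. Let $n(\varepsilon)$ be the least sample size from which $\mathbb E\sup_\theta|\Delta_\infty(h_\theta)|\le\varepsilon$ holds for every $P$. Then*

$$
\frac{\lfloor w/(4d)\rfloor^{dL}}{625\,\varepsilon^2}\ \le\ n(\varepsilon)\ \le\ \widetilde O\Big(\frac{WL^2\,(ew/d)^{dL}}{\varepsilon^2}\Big),
$$

*where $\widetilde O$ hides a logarithm of its argument.*

Without DIP, $O(WL\log W/\varepsilon^2)$ samples suffice (Bartlett et al., 2019). For example, one hidden layer with $8d$ units needs $O(d^2\log d)$ samples for a small constant gap. Under exact DIP, it needs $2^{\Theta(d)}$.

One might expect the costs of training and of mixing to add, giving $R+V$ in place of $RV$. The following proposition rules this out.

**Proposition 1.** *Let $R,W\ge1$ and $n\ge2RW$. There are a distribution on $\mathbb R^3\times\{\pm1\}$ and a ReLU network with one hidden layer of width $4R+W$ and $W$ trainable output weights such that at most $R+1$ activation regions meet the support and*

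$$
\mathbb E\sup_\theta|\Delta_\infty(h_\theta)|\ge\frac{\sqrt{RW}-3}{6\sqrt n}.
$$

Thus, for one hidden layer and $S=\infty$, the dependence of Theorem 3 on $R$, $W$ and $n$ is optimal up to the logarithm. The proof is given in Appendix D.

### 2.4 Piecewise Linear or Smooth

A smooth nonlinear activation gives no finite partition into linear regions. In this case, the general bound $s/n$ is already sharp for three hidden units.

**Theorem 4.** *Suppose that $\varphi:\mathbb R\to\mathbb R$ is continuous, has a finite limit at $-\infty$, and is $C^2$ with $\varphi''\ne0$ on some open interval. For every $n$ and $S$, there are a distribution on $\mathbb R^2\times\{\pm1\}$ and a network*

$$
h(\mathbf z)=c_0+c_1\,\varphi\big(c_2+c_3(\varphi(z_1)+\varphi(z_2))\big)
$$

*with $\mathbb E\Delta_S(h)\ge s/(25n)$. When $S=\infty$, the gap can be made arbitrarily close to $1$.*

The assumption holds for sigmoid, tanh, softplus, GELU and SiLU. The proof is given in Appendix B.

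**Table 1.** Order of the worst-case expected gap of a fixed network, for fixed $d,L$ and $R=w^{dL}\le n$.

| Base network | $S\le R$ | $R\le S\le n$ | $n\le S\le\infty$ |
|---|---|---|---|
| ReLU, $L$ hidden layers of width $w\ge 8d$ | $S/n$ | $\sqrt{SR}/n$ | $\sqrt{R/n}$ |
| Three smooth units | $S/n$ | $S/n$ | $1$ |

## 3 Examples on Synthetic Distributions

In this section, we give two explicit examples with balanced, linearly separable classes. Their proofs are deferred to Appendix E. The first uses only $2d+4$ hidden units and weights of polynomial size.

**Proposition 2.** *Let $p=\mathrm{Beta}(2,1)$, let $\mathbf x$ be uniform on $\{\pm1\}^d$, and let $y$ be its first coordinate. With $v(\mathbf z)=\sum_{k\ge2}|z_k|-d$, define*

$$
h(\mathbf z)=8n\Big[\sigma\big(1+8n(v(\mathbf z)+z_1)\big)-\sigma\big(1+8n(v(\mathbf z)-z_1)\big)\Big]-6z_1 .
$$

*Then $h$ itself classifies every point correctly. For every sample, $yf_\infty(\mathbf x)\ge1$ at the training points and $yf_\infty(\mathbf x)\le-1$ at all other points of $\{\pm1\}^d$.*

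For $d\ge2\log_2n$, the gap is at least $1-1/n$. Because of the margins, this also holds for the ramp loss, which is bounded and Lipschitz. The example is consistent with the Rademacher complexity estimate in Theorem 1 of Shimada et al. (2019). It shows that the textbook generalization inequality, their Proposition 2, cannot be applied to the DIP class.

A natural repair is to forbid self-mixing when evaluating the training error, that is, to classify $\mathbf x_i$ by

$$
f^{-i}(\mathbf x_i)=\frac1{n-1}\sum_{j\ne i}\mathbb E_\lambda\, h(\psi(\mathbf x_i,\mathbf x_j,\lambda)).
$$

However, uniform convergence then fails even for a ReLU network of constant size.

**Proposition 3.** *Suppose that $\mathbb E\lambda\ne1/2$, as for $\mathrm{Beta}(\alpha+1,\alpha)$. Let $x=y$ be uniform on $\{\pm1\}$. There are four fixed ReLU units such that, for every $n\ge2$, with probability at least $1-2e^{-n/8}$, some linear combination of them has test error $1$ and training error $0$ without self-mixing.*

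The mechanism is the known failure of leave-one-out estimation for the majority rule (Kohavi, 1995).

**Remarks:** Our lower bounds are worst-case statements. The constructions depend on $n$ and $S$ and use steep units, and those in Appendices B and D use inputs at widely separated scales. We do not claim that gradient descent finds such networks, and typical networks have far fewer regions than the maximum (Hanin and Rolnick, 2019). On the positive side, when $S$ is finite and at most $\sqrt{nV}$, Theorem 3 gives the usual rate $O(\sqrt{V/n})$. For $S=500$ and $n=50{,}000$, as on CIFAR, its second term is at most $0.01$.

## 4 Conclusion

We studied the generalization gap of DIP while accounting for the training set inside the classifier. The number of linear regions governs this gap, and finite Monte Carlo sampling limits it. Two questions remain open. One is to close the distance between the bounds in Corollary 1, which is a factor $e^{O(dL)}W$ up to logarithms. The other is to extend Theorem 3 to non-integer $\alpha$ when $S=\infty$.

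## A Proof of Theorem 1

We condition on the Monte Carlo draws, which are independent of the sample. Let $D$ be the set of drawn indices, and let $\pi_j=\frac1S\sum_{t:J_t=j}\delta_{\lambda_t}$. For $S=\infty$, let $D=\{1,\dots,n\}$ and $\pi_j(d\lambda)=p(\lambda)\,d\lambda/n$. In both cases $m=|D|\le s$, and the predictor is

$$
f(\mathbf x)=\sum_{j\in D}\int h(\psi(\mathbf x,\mathbf x_j,\lambda))\,\pi_j(d\lambda).
$$

Write $\ell_f(\mathbf x,y)=\ell(f(\mathbf x),y)$, and let $P\ell_f$ be its mean under $P$. Define

$$
G_{\rm in}=\sum_{i\in D}\big(P\ell_f-\ell_f(\mathbf x_i,y_i)\big),\qquad
G_{\rm out}=\sum_{i\notin D}\big(P\ell_f-\ell_f(\mathbf x_i,y_i)\big).
$$

Then

$$
n\Delta_S(h)=\mathbb E_{J,\lambda}[G_{\rm in}+G_{\rm out}].\tag{1}
$$

The samples outside $D$ are independent of $f$, so $\mathbb EG_{\rm out}=0$ and $\mathbb E|G_{\rm out}|\le\sqrt n/2$. Also, $|G_{\rm in}|\le m$. It remains to show that $\mathbb E|G_{\rm in}|\le3\sqrt{mR}$.

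Let $\Omega$ be a convex set on which $h$ is affine, and let $I=\{j\in D:\mathbf x_j\in\Omega\}$. For $\mathbf x\in\Omega$ and $j\in I$, the segment from $\mathbf x$ to $\mathbf x_j$ lies in $\Omega$. Hence

$$
f(\mathbf x)=F_I(\mathbf x)+b\qquad(\mathbf x\in\Omega),\tag{2}
$$

where

$$
F_I(\mathbf x)=\sum_{j\in D\setminus I}\int h(\psi(\mathbf x,\mathbf x_j,\lambda))\,d\pi_j+h(\mathbf x)\sum_{j\in I}\int\lambda\,d\pi_j,\qquad
b=\sum_{j\in I}h(\mathbf x_j)\int(1-\lambda)\,d\pi_j .
$$

Now let $\Omega$ be one of the $R$ sets, with probability $\beta>0$, and put $k=|I|$. Its contribution to $G_{\rm in}$ is

$$
(m\beta-k)\,P(\ell_f\mid\Omega)+\Big(k\,P(\ell_f\mid\Omega)-\sum_{i\in I}\ell_f(\mathbf x_i,y_i)\Big).\tag{3}
$$

The first term has expected absolute value at most $\sqrt{m\beta}$.

For the second term, condition on $I$ and on the samples in $D\setminus I$. This fixes $F_I$, and the samples in $I$ are i.i.d. from $P(\cdot\mid\Omega)$. By (2), on $\Omega$ we have

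$$
\ell_f=\mathbb 1[y=+1,\ F_I\le-b]+\mathbb 1[y=-1,\ F_I>-b].
$$

Each indicator is a threshold event of a fixed extended-real random variable. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the uniform deviation $Z$ of an empirical distribution function of $k$ samples satisfies $\Pr(Z>t)\le2e^{-2kt^2}$. Thus $\mathbb EZ^2\le1/k$. Applying this to both indicators bounds the conditional expected absolute value of the second term by $2\sqrt k$, whatever the dependence of $b$ on the samples.

Since $\mathbb E\sqrt k\le\sqrt{m\beta}$, the expected absolute value of (3) is at most $3\sqrt{m\beta}$. Summing over the $R$ sets and applying the Cauchy–Schwarz inequality gives $3\sqrt{mR}$. ∎

## B Proofs of Theorems 2 and 4

**Definition 1.** A function $h$ *$\eta$-isolates* a finite set $\mathcal X$ if $h=1$ on $\mathcal X$ and $\mathbb E_\lambda|h(\psi(\mathbf x,\mathbf x',\lambda))|\le\eta$ for all distinct $\mathbf x,\mathbf x'\in\mathcal X$.

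Such a function turns DIP into a histogram, whose gap we now compute.

**Lemma 1.** *Let $2\le N\le2s$. There are $\tau\in\mathbb R$ and $\eta>0$ with the following property. If $h$ $\eta$-isolates a set $\mathcal X$ of $N$ points and $P$ is uniform on $\mathcal X\times\{+1\}$, then $\mathbb E\Delta_S(h-\tau)\ge\sqrt{Ns}/(25n)$.*

*Proof.* Let $\omega_j$ be the fraction of draws with index $j$, or $1/n$ if $S=\infty$. Put $U(\mathbf x)=\sum_j\omega_j\mathbb 1[\mathbf x_j=\mathbf x]$. For every sample and every $\mathbf x\in\mathcal X$, the predictor built from $h$ satisfies

$$
\mathbb E_{J,\lambda}|f_S(\mathbf x)-U(\mathbf x)|\le\eta.\tag{4}
$$

Let $\xi_j$ be independent Bernoulli variables with mean $\beta=1/N$, independent of $\omega$, and put $U_0=\sum_{j\ge2}\omega_j\xi_j$. At a test point, $U$ is distributed as $U_0+\omega_1\xi_1$. At a training point, it is distributed as $U_0+\omega_1$. Hence the expected gap of the predictor $U-\tau$ is

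$$
\frac{1-\beta}{n}\,\rho(\tau),\qquad\text{where}\quad\rho(\tau)=n\Pr(U_0\le\tau<U_0+\omega_1).
$$

The function $\rho$ is a probability density because $\mathbb E\omega_1=1/n$. Using $\sum_j\omega_j=1$ and the exchangeability of the $\omega_j$, we have

$$
\begin{aligned}
\int(\tau-\beta)^2\rho(\tau)\,d\tau
&=n\,\mathbb E\Big[\omega_1\int_0^1\Big(\sum_{j\ge2}\omega_j(\xi_j-\beta)+(u-\beta)\omega_1\Big)^2du\Big]\\
&\le n\,\mathbb E\Big[\omega_1\Big(\beta\sum_j\omega_j^2+\omega_1^2\Big)\Big]
=\beta\,\mathbb E\sum_j\omega_j^2+\mathbb E\sum_j\omega_j^3\\
&\le\frac1N\Big(\frac1S+\frac1n\Big)+\Big(\frac1{S^2}+\frac3{Sn}+\frac1{n^2}\Big)
\le\frac2{Ns}+\frac5{s^2}\le\frac{12}{Ns}.
\end{aligned}
$$

A density bounded by $B$ has second moment at least $1/(12B^2)$ about any point. Therefore $\sup\rho\ge\sqrt{Ns}/12$.

The values of $U$ lie on a grid of spacing $1/S$, or $1/n$ if $S=\infty$, and $\rho$ is constant between grid points. Choose a midpoint $\tau$ at which $\rho$ is maximal. The expected gap of $U-\tau$ is then at least $\sqrt{Ns}/(24n)$. By (4) and Markov's inequality, replacing $U$ with $f_S$ changes it by at most $2\eta/\gamma$, where $\gamma$ is half the spacing. A small $\eta$ gives the claim. ∎

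Next, we construct isolating ReLU networks. The induction on depth adapts the folding idea of Montúfar et al. (2014). We write $\mathbf 1=(1,\dots,1)$.

**Lemma 2.** *Let $q\ge2$ be an integer, $L\ge1$ and $\eta>0$. There is a bounded ReLU network $h$ with $L$ hidden layers of width $4qd$ that $\eta$-isolates a set of $q^{dL}$ points in $[0,1]^d$. Moreover, for some $T>0$,*

$$
h(\mathbf z+t\mathbf 1)=0\qquad\text{for all }\mathbf z\in[0,1]^d,\ t\ge T.\tag{5}
$$

*Proof.* **One hidden layer.** Take $0<\delta<1/2$ and $M>(1+\delta)/(1-\delta)$. For $1\le k\le d$ and $0\le c<q$, put $a_{k,c}=M^{-cq^{d-k}}$. To each $\mathbf c\in\{0,\dots,q-1\}^d$, assign the point $\mathbf x$ with coordinates $x_k=\prod_{i\le k}a_{i,c_i}$. We give every vector a zeroth coordinate equal to $1$, and define

$$
h^\circ(\mathbf z)=1-d+\sum_{k=1}^d\sum_{c=0}^{q-1}\Big(\mathbb 1[z_k>(1-\delta)a_{k,c}z_{k-1}]-\mathbb 1[z_k>(1+\delta)a_{k,c}z_{k-1}]\Big).
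$$

For each $k$, the windows $((1-\delta)a_{k,c},(1+\delta)a_{k,c}]$ are disjoint. On the positive orthant, $h^\circ(\mathbf z)$ is therefore $1$ minus the number of $k$ for which $z_k/z_{k-1}$ lies in no window. In particular, $|h^\circ|\le d$ there, and $h^\circ=1$ at all $q^d$ points.

Let $\mathbf x,\mathbf x'$ correspond to $\mathbf c,\mathbf c'$, which first differ at position $i$, with $c_i<c_i'$. Then $x'_k=x_k$ for $k<i$, and $x'_k\le x_k/M$ for $k\ge i$. Fix $\mu\in(\delta,1-\delta)$ and let $\mathbf z=\mu\mathbf x+(1-\mu)\mathbf x'$. As $M\to\infty$,

$$
\frac{z_k}{a_{k,c_k}z_{k-1}}\longrightarrow\begin{cases}1&(k\ne i),\\ \mu&(k=i).\end{cases}
$$

After division by $a_{k,c_k}$, the other windows tend to $0$ or $\infty$. Hence, for large $M$, only the $i$-th ratio lies in no window, and $h^\circ(\mathbf z)=0$. Taking $\mu=\lambda$ or $1-\lambda$ and using dominated convergence, we obtain for every ordered pair of distinct points

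$$
\limsup_{M\to\infty}\mathbb E_\lambda|h^\circ(\psi(\mathbf x,\mathbf x',\lambda))|\le d\Pr(\lambda\notin(\delta,1-\delta)).
$$

Choose $\delta$ and then $M$ so that all these expectations are below $\eta/2$.

Now replace every step $\mathbb 1[u>0]$ with the ramp $\sigma(Ku)-\sigma(Ku-1)$. This gives a bounded network $h$ with $4qd$ units. The ramp equals the step outside $(0,1/K)$. For large $K$, we therefore have $h=1$ at the $q^d$ points, and $h$ $\eta$-isolates them by dominated convergence.

At $\mathbf z+t\mathbf 1$ with $t\to\infty$, the first ratio tends to $\infty$ and the others tend to $1=a_{k,0}$. All ramp arguments tend to $\pm\infty$, uniformly in $\mathbf z\in[0,1]^d$. This proves (5).

**Adding a layer.** Suppose that $h$, $\mathcal X$ and $T$ satisfy the lemma at depth $L$. Take $0<\epsilon<1/(3q)$. Define continuous piecewise linear functions $\phi,\chi:\mathbb R\to[0,1]$ as follows. For each $0\le c<q$, at the breakpoints

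$$
c/q-\epsilon,\quad c/q,\quad c/q+\epsilon,\quad c/q+2\epsilon,
$$

$\phi$ takes the values $0,0,1,0$ and $\chi$ takes the values $1,0,0,1$. Both are linear between consecutive breakpoints and constant beyond the extreme ones, so they are affine combinations of the same $4q$ ReLU units. Thus

$$
\tilde h(\mathbf z)=h\Big((\phi(z_1),\dots,\phi(z_d))+T\sum_{k=1}^d\chi(z_k)\,\mathbf 1\Big)
$$

is a bounded network with $L+1$ hidden layers of width $4qd$. By (5), it vanishes whenever some $\chi(z_k)=1$. In particular, it satisfies (5) with $T=1$.

Let $\tilde{\mathcal X}=\{\mathbf c/q+\epsilon\mathbf x:\mathbf c\in\{0,\dots,q-1\}^d,\ \mathbf x\in\mathcal X\}$, a set of $q^{d(L+1)}$ points in $[0,1]^d$. For $\mathbf z\in[0,1]^d$, we have $\tilde h(\mathbf c/q+\epsilon\mathbf z)=h(\mathbf z)$. Hence $\tilde h=1$ on $\tilde{\mathcal X}$, and pairs with the same $\mathbf c$ satisfy the isolation condition.

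For a pair with $c_k\ne c'_k$, the value of $\tilde h$ at the mixture is zero unless $(\lambda c_k+(1-\lambda)c'_k)/q$ is within $2\epsilon$ of a multiple of $1/q$. The probability of this event tends to zero with $\epsilon$, because $\lambda$ has a density. Since $|\tilde h|\le\sup|h|$, a small $\epsilon$ completes the induction. ∎

**Proof of Theorem 2.** Let $q=\lfloor w/(4d)\rfloor$ and $N=\min\{q^{dL},2s\}$. Apply Lemma 1 to $N$ of the points given by Lemma 2. ∎

**Proof of Theorem 4.** Choose an open interval $\mathcal I$ on which neither $\varphi'$ nor $\varphi''$ vanishes. With a suitable sign, $u(\mathbf z)=\pm(\varphi(z_1)+\varphi(z_2))$ is strictly convex on $\mathcal I^2$. Its gradient is nonzero, so some level set $\{u=u_0\}$ contains a curve in $\mathcal I^2$. Let $\mathcal X$ be any $N$ points on this curve. Choose $t_0$ with $\varphi(t_0)\ne\varphi(-\infty)$, and set

$$
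h_K(\mathbf z)=\frac{\varphi\big(t_0+K(u(\mathbf z)-u_0)\big)-\varphi(-\infty)}{\varphi(t_0)-\varphi(-\infty)}.
$$

Then $h_K=1$ on $\mathcal X$. On the open segment between two points of $\mathcal X$, we have $u<u_0$, so $h_K\to0$ boundedly as $K\to\infty$. Hence $h_K$ $\eta$-isolates $\mathcal X$ for large $K$, and Lemma 1 with $N=2s$ gives the first claim.

For $S=\infty$, take $\eta<1/(2n)$, the network $h_K-1/(2n)$, and $P$ uniform on $\mathcal X\times\{+1\}$. By (4), exactly the training points are classified correctly. The gap is at least $1-n/N$, and $N$ is arbitrary. ∎

## C Proof of Theorem 3

We use the notation of Appendix A and again condition on the Monte Carlo draws. We need the following form of Warren's bound: $k$ polynomials of degree at most $r\ge1$ in $v$ variables take at most $(8ekr)^v$ sign vectors in $\{-,0,+\}^k$ (Warren, 1968; apply Theorem 8.3 of Anthony and Bartlett, 1999, to the polynomials and their negatives).

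The next lemma extends the layer-by-layer counting of Bartlett et al. (1998) from points to integrals over segments.

**Lemma 3.** *Fix at most $2n$ points $\mathbf u_i$, a set $D'\subseteq D$, points $(\mathbf x_j)_{j\in D'}$, and $a\in\mathbb R$. Let*

$$
F_\theta(\mathbf u)=\sum_{j\in D'}\int h_\theta(\psi(\mathbf u,\mathbf x_j,\lambda))\,\pi_j(d\lambda)+a\,h_\theta(\mathbf u).
$$

*As $(\theta,b)$ ranges over $\mathbb R^{W+1}$, the list of the activation patterns at all $\mathbf u_i$ and the signs of all $F_\theta(\mathbf u_i)+b$ takes at most $e^{CV}$ values.*

*Proof.* Suppose first that $S<\infty$. The network is evaluated at $Q\le2n(S+1)$ fixed points. We refine a partition of $\mathbb R^W$ one layer at a time. On a part where the patterns of the first $l<L$ layers are fixed, the pre-activations of layer $l+1$ are at most $Qw$ polynomials of degree at most $L$. Thus, at most $(8eQwL)^{WL}$ parts fix all patterns. On each part, the $F_\theta(\mathbf u_i)+b$ are polynomials of degree at most $L+1$, so they take at most $(16en(L+1))^{W+1}$ sign vectors. The product of these counts is at most $e^{CV}$.

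Now suppose that $S=\infty$. The network is evaluated on $Q\le2n(n+1)$ segments parameterized by $\lambda\in[0,1]$, including a constant segment at each $\mathbf u_i$. We refine the partition so that, after $l$ steps, the following hold on each part and for each segment.

- The interval $[0,1]$ is divided into a fixed ordered list of at most $(w+1)^l$ subintervals.
- Each endpoint is $0$, $1$, or a fixed rational function $-A(\theta)/B(\theta)$, where $A,B$ have degree at most $l$ and $B\ne0$ on the part.
- The pattern of the first $l$ layers is fixed on the interior of each subinterval.

This is trivial for $l=0$. Given the partition at step $l<L$, each pre-activation of layer $l+1$ has the form $A(\theta)+\lambda B(\theta)$ on each subinterval, with degrees at most $l+1$. For each segment, collect these functions of $\lambda$, those from earlier steps, and $\lambda$ and $1-\lambda$. There are at most $H=2(w+1)^L$ of them.

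Refine the part by the signs of all $A$, all $B$, and $AB'-A'B$ for all pairs on the same segment. These signs determine the order of all roots, including ties, and the sign of each function between roots. Each subinterval splits into at most $w+1$ pieces, so the three properties hold at step $l+1$. Each refinement uses at most $QH^2$ polynomials of degree at most $2L$. The final partition therefore has at most $(16eLQH^2)^{WL}$ parts.

On a final part, the output on each subinterval is $A+\lambda B$ with degrees at most $L+1$. Its integral against $p$ is a polynomial of degree at most $\kappa+2$ in the endpoints. Multiply $F_\theta(\mathbf u_i)+b$ by the $2(\kappa+2)$-th powers of all endpoint denominators. This preserves its sign and gives a polynomial in $(\theta,b)$ of degree at most $r=L+1+2(\kappa+2)LQH$. The total count is at most

$$
(16eLQH^2)^{WL}(16enr)^{W+1}\le e^{CV}.\qquad∎
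$$

By (1), it suffices to bound $\mathbb E\sup_\theta|G_{\rm out}|$ and $\mathbb E\sup_\theta|G_{\rm in}|$.

**Samples that were not drawn.** Given the samples in $D$, the class of predictors is fixed. By Lemma 3, it has at most $e^{CV}$ sign vectors on $n$ points. Symmetrization and Massart's finite class lemma (Mohri et al., 2018, Chapter 3) give $\mathbb E\sup_\theta|G_{\rm out}|\le C\sqrt{nV}$.

**Samples that were drawn.** We already know that $|G_{\rm in}|\le m$. Relabel $D$ as $\{1,\dots,m\}$, and place $m$ fresh samples in slots $m+1,\dots,2m$. By Jensen's inequality, $\mathbb E\sup_\theta|G_{\rm in}|\le\mathbb EY$, where

$$
Y=\sup_\theta\Big|\sum_{i=1}^m\ell_f(\mathbf x_i,y_i)-\sum_{i=m+1}^{2m}\ell_f(\mathbf x_i,y_i)\Big|.
$$

By exchangeability, we may fix $2m$ items from the support and assign them to the slots by a uniformly random bijection. Let $\mathcal P$ be the set of items in the first $m$ slots. These are the items used by $f$.

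Call a nonempty set $A$ of items a *trace* if, for some $\theta$, it is the set of all items in one activation region of $h_\theta$. The family of traces does not depend on the bijection. By Lemma 3, it has at most $2me^{CV}$ members.

Fix a trace $A$ and $t>0$, and let $k=|A\cap\mathcal P|$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) shows that

$$
\big|k-|A|/2\big|\le\sqrt{|A|t/2}\tag{6}
$$

except with probability $2e^{-t}$.

Next, condition on the slots of all items outside $A$. This fixes $k$, the set $I\subseteq D$ of slots occupied by $A$, and the function $F_I$ in (2) for every $\theta$. Let $\mathcal E$ be the family of all sets of the form

$$
\{\text{items of }A\text{ misclassified by }F_I+b\},\qquad(\theta,b)\in\mathbb R^{W+1}.
$$

This family is fixed by the conditioning, and $|\mathcal E|\le e^{CV}$ by Lemma 3. On the other hand, $A\cap\mathcal P$ is still a uniformly random $k$-subset of $A$. Thus each $E\in\mathcal E$ satisfies

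$$
\big||E\cap\mathcal P|-k|E|/|A|\big|\le\sqrt{|A|t/2}\tag{7}
$$

except with conditional probability $2e^{-t}$. Together, (6) and (7) imply

$$
\big||E\cap\mathcal P|-|E\setminus\mathcal P|\big|\le\sqrt{8|A|t}.\tag{8}
$$

By a union bound, (8) holds for all traces $A$ and all corresponding sets $E$, except with probability $8me^{2CV-t}$.

On this event, take any $\theta$. Its regions partition the items into at most $R$ traces. By (2), the misclassified items of each trace form a member of the corresponding family $\mathcal E$. Summing (8) and applying the Cauchy–Schwarz inequality gives $Y\le4\sqrt{mRt}$.

Since $\log(8m)\le3V$, integrating this tail bound yields $\mathbb EY\le C\sqrt{mRV}$. Finally, $m\le s$ and (1) give the theorem. ∎

## D Proof of Proposition 1

Let $N=RW$, and let all labels be $+1$. Give probability $1/2$ to $\mathbf a=(0,0,1)$, and probability $\beta=1/(2N)$ to each point

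$$
\mathbf x_{r,v}=M^v(1,r,0),\qquad1\le r\le R,\quad1\le v\le W,
$$

where $M>1$. For $0<\delta<1/2$, let $h_0$ be obtained from

$$
-1+\sum_{r=1}^R\Big(\mathbb 1[z_2>(r-\delta)z_1]-\mathbb 1[z_2>(r+\delta)z_1]\Big)
$$

by replacing the steps with ramps of slope $K>1/\delta$, as in Lemma 2. Define

$$
h_\theta(\mathbf z)=h_0(\mathbf z)+\sum_{u=1}^W\theta_u\,\sigma(z_3-M^{-u-1/2}z_1).
$$

The activation pattern at $\mathbf x_{r,v}$ depends only on $r$, so the support meets at most $R+1$ regions.

Consider the ratio $z_2/z_1$ at $\psi(\mathbf x_{r,v},\mathbf x',\lambda)$ for $0<\lambda<1$.

- If $\mathbf x'=\mathbf a$, the ratio is $r$.
- If $\mathbf x'=\mathbf x_{r',v}$, it is $\lambda r+(1-\lambda)r'$.
- If $\mathbf x'=\mathbf x_{r',v'}$ with $v'\ne v$, it tends to $r$ or $r'$ as $M\to\infty$.

Fix $0<\eta<1/(2Nn)$. Choose $\delta$ small, then $M$ large, then $K$ large. By dominated convergence, $\mathbb E_\lambda h_0(\psi(\mathbf x_{r,v},\mathbf x',\lambda))$ is then within $\eta$ of $-1$ when $\mathbf x'=\mathbf x_{r',v}$ with $r'\ne r$. It is within $\eta$ of $0$ at every other support point $\mathbf x'$.

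The units with trainable output weights vanish on segments between the points $\mathbf x_{r,v}$. On the segment from $\mathbf x_{r,v}$ to $\mathbf a$, the $u$-th unit has mean

$$
B_{vu}=\mathbb E_\lambda\,\sigma(1-\lambda-\lambda M^{v-u-1/2})\longrightarrow\mathbb E[1-\lambda]\,\mathbb 1[v\le u]\qquad(M\to\infty).
$$

We may thus choose $M$ so that the matrix $B$ is also invertible. Writing $\hat P$ for the empirical distribution of the inputs, we have

$$
\Big|f_\infty(\mathbf x_{r,v})-\Big(\hat P(\mathbf x_{r,v})-\sum_{r'=1}^R\hat P(\mathbf x_{r',v})+\hat P(\mathbf a)(B\theta)_v\Big)\Big|\le\eta.
$$

If $\hat P(\mathbf a)>0$, choose $\theta$ so that $\hat P(\mathbf a)(B\theta)_v=\sum_{r'}\hat P(\mathbf x_{r',v})-\beta$ for all $v$. Then $f_\infty(\mathbf x_{r,v})$ is within $\eta$ of $\hat P(\mathbf x_{r,v})-\beta$. The latter is a multiple of $1/(2Nn)$, so the two have the same sign whenever it is nonzero. Therefore

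$$
\sup_\theta|\Delta_\infty(h_\theta)|\ge\sum_{r,v}\big(\beta-\hat P(\mathbf x_{r,v})\big)_+-\big|\hat P(\mathbf a)-\tfrac12\big|.
$$

This also holds when $\hat P(\mathbf a)=0$, because the right side is then nonpositive.

For $Z\sim\mathrm{Bin}(n,\beta)$ with $n\ge2$ and $1/n\le\beta\le1-1/n$, Berend and Kontorovich (2013) show that $\mathbb E|Z-n\beta|\ge\sqrt{n\beta(1-\beta)/2}$. Taking expectations, we obtain

$$
\mathbb E\sup_\theta|\Delta_\infty(h_\theta)|\ge\frac N2\sqrt{\frac{\beta(1-\beta)}{2n}}-\frac1{2\sqrt n}\ge\frac{\sqrt N-3}{6\sqrt n}.\qquad∎
$$

## E Proofs of Propositions 2 and 3

**Proof of Proposition 2.** On $[-1,1]^d$, the bracket in the definition of $h$ lies in $[-1,1]$ and vanishes unless $\|\mathbf z\|_1>d-1/(8n)$. At a vertex it equals $y$, so $h(\mathbf x)=(8n-6)y$.

For distinct vertices, $\|\psi(\mathbf x,\mathbf x',\lambda)\|_1\le d-2\min\{\lambda,1-\lambda\}$. The bracket thus vanishes unless $\min\{\lambda,1-\lambda\}<1/(16n)$, which has probability $1/(8n)$ under $\mathrm{Beta}(2,1)$. Hence the samples different from $\mathbf x$ contribute at most $1$ in absolute value through the first term of $h$.

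Since $\mathbb E\lambda=2/3$, the linear term contributes $-4y-\frac2n\sum_jy_j$. Altogether,

$$
\big|\,yf_\infty(\mathbf x)-\big(8\,\#\{j:\mathbf x_j=\mathbf x\}-4\big)\big|\le3,
$$

which gives both inequalities. ∎

**Proof of Proposition 3.** Consider the four laws of $\psi(x,x',\lambda)$ for $x,x'\in\{\pm1\}$. Two are distinct point masses. The other two are atomless probability measures, which are distinct because $\mathbb E\lambda\ne1/2$. The four laws are therefore linearly independent.

A compactly supported signed measure that annihilates $\sigma(z-b)$ for every $b$ is zero, as we see by differentiating twice in $b$. It follows that there are four such units whose linear combinations realize every $2\times2$ table $g(x,x')=\mathbb E_\lambda h(\psi(x,x',\lambda))$.

Let $\bar x$ be the sample mean, and choose $g(x,x')=\bar x-x'-x/(2n)$. Then $f_\infty(x)=-x/(2n)$, so the test error is $1$. On the other hand,

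$$
y_if^{-i}(x_i)=\frac{1-x_i\bar x}{n-1}-\frac1{2n}.
$$

This is positive for every $i$ when $|\bar x|\le1/2$, which has probability at least $1-2e^{-n/8}$ by Hoeffding's inequality. ∎
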